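\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\lessapprox}
\newcommand{\br}[1]{\langle #1\rangle}

\title[Minimax normal approximation for spectral means]{Minimax rates of normal approximation for spectral means with a singular weight}
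\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how close to its normal limit an arbitrary estimator of a spectral mean $\int fg$ of a stationary Gaussian sequence can be. A reference density and the weight are regularly varying at the origin with indices $-\alpha$ and $-\beta$ and satisfy a local Lipschitz condition, where $|\alpha|,|\beta|<1$, $\beta\ne0$ and $d=\alpha+\beta<1/2$. Over an $s$-H\"older neighborhood of the reference density, the minimax Wasserstein and Kolmogorov distances to $\cN(0,4\pi\int f^2g^2)$ have exact order
\[
n^{d-1/2}L(1/n)+n^{-1/2}+n^{-2s},
\]
where $L$ is the product of the two slowly varying factors. Ben Hariz, Bui and Esstafa obtained the exponent $d-1/2$ as an upper bound for the integrated periodogram centered at its expectation. Our result shows that no estimator centered at the spectral mean improves on it. For $d>0$ and every $s$, the first term is also the exact order of the best uniform coverage error of root-$n$ one-sided confidence bounds. In that range no bootstrap or studentization is uniformly accurate even to order $n^{-1/2}$.
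\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be observations of a centered stationary Gaussian sequence with covariances $\E[X_0X_k]=\int_{-\pi}^{\pi}e^{\ii kx}f(x)\dd x$, and write
\[
d_n(x)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{\ii tx},\qquad I_n(x)=|d_n(x)|^2 .
\]
Given a known even weight $g$, the usual estimator of the spectral mean $\theta(f)=\int fg$ is the integrated periodogram $\int gI_n$. Its fluctuation is the Toeplitz quadratic form
\[
F_n=\sqrt n\int_{-\pi}^{\pi} g(x)\big(I_n(x)-\E[I_n(x)]\big)\dd x .
\]

Suppose that $f$ and $g$ behave at the origin like $|x|^{-\alpha}$ and $|x|^{-\beta}$, up to slowly varying factors, and put $d=\alpha+\beta$. For $d<1/2$, the form $F_n$ is asymptotically normal with variance
\[
\sigma^2(f)=4\pi\int_{-\pi}^{\pi}f(x)^2g(x)^2\dd x ;
\]
see Fox and Taqqu \cite{FT}, Giraitis and Surgailis \cite{GS} and the survey \cite{GT}. Under a local Lipschitz condition, Ben Hariz, Bui and Esstafa \cite[Theorem~2.1]{BBE} give the bound
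\begin{equation}\label{eq:BBE}
d_W\big(F_n,\cN(0,\sigma^2(f))\big)\le C_\eta\, n^{d-1/2+\eta},\qquad \eta>0,
\end{equation}
in $1$-Wasserstein distance. We quote it for $d\ge0$, the range covered by the quantitative part of \cite[Lemma~5.6]{BBE}.

There are two reasons to hope for a better exponent when $d>0$. First, \eqref{eq:BBE} comes from the square root of the fourth cumulant. The error for the standardized form is governed by the third and fourth cumulants themselves \cite{NP}, and the variance converges at rate $n^{2d-1+\eta}$ by the trace bounds of Lieberman and Phillips \cite{LP} and Takabatake \cite{Tak}. Second, one is free to replace $\int gI_n$ by another estimator, and then to studentize or bootstrap it. For inference, however, the statistic has to be centered at $\theta(f)$ instead of at its own expectation.

We prove that with this centering, and for $\beta\neq0$, no estimator improves on the exponent $d-1/2$. We find the exact order of the best possible error, slowly varying factors included, and the H\"older smoothness that is needed to reach the exponent $d-1/2$. For $d>0$ we also find the exact order of the best coverage error of one-sided confidence bounds. The main construction is a perturbation of $f$ near frequency $1/n$ which respects the Lipschitz condition of \cite{BBE} and changes $\theta(f)$, but leaves the law of the sample unchanged. A second-order Neyman--Pearson argument gives a further obstruction, and a lag-window estimator gives the matching upper bounds.

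\section{Model setting and main result}\label{sec:setup}

Densities, weights and their perturbations are real, even and $2\pi$-periodic. For a frequency $x$ we write $|x|$ for its distance to $2\pi\mathbb Z$, and integrals in frequency are over one period. We put $\gamma_a(k)=\frac1{2\pi}\int a(x)e^{\ii kx}\dd x$ and $d_+=\max(d,0)$.

Let $\cR(\gamma)$ be the set of positive functions $q(x)=|x|^{-\gamma}L(x)$, with $L$ slowly varying at $0$, that satisfy the smoothness condition of \cite{BBE}:
\begin{equation}\label{eq:lip}
|q(y)-q(x)|\le Cq(x)\frac{|x-y|}{|x|}\qquad\text{whenever } |x-y|\le\frac{|x|}2 .
\end{equation}
Our standing assumption is that $f_0\in\cR(\alpha)$, that $g$ is Lipschitz away from $0$ and agrees near $0$ with some $\bar g\in\cR(\beta)$, and that
\begin{equation}\label{ass}
-1<\alpha,\beta<1,\qquad \beta\ne0,\qquad d=\alpha+\beta<\tfrac12 .
\end{equation}
The weight may change sign away from the origin. With $L_f$ and $L_g$ the slowly varying factors of $f_0$ and $\bar g$, set
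\[
b_n=n^{-1/2}f_0(1/n)\,\bar g(1/n)=n^{d-1/2}L_f(1/n)L_g(1/n).
\]

Fix $0<s\le1$ and $0<\rho\le1/2$. The unknown density ranges over
\[
\cF=\big\{f_0(1+u):\ u\text{ continuous},\ \|u\|_{(s)}\le\rho\big\},
\]
where
\[
\|u\|_{(s)}=\|u\|_\infty+\sup_{0<y<x\le\pi}\Big(\frac{x}{x-y}\Big)^s|u(x)-u(y)| .
\]
This norm is submultiplicative and nondecreasing in $s$. For $s=1$ we have $\cF\subset\cR(\alpha)$, so all densities in the class satisfy the hypotheses of \cite{BBE}.

An \emph{estimator} is any measurable function of $X_1,\dots,X_n$ and of an independent randomization. It may depend on $f_0,g,s$ and $\rho$. Throughout, $\dist$ denotes either the Wasserstein or the Kolmogorov distance, that is, the $L^1$ or the $L^\infty$ distance between distribution functions. Define
\[
e_n(\widetilde\theta_n,f)=\dist\Big(\sqrt n\big(\widetilde\theta_n-\theta(f)\big),\,\cN\big(0,\sigma^2(f)\big)\Big),
\qquad
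R_n=\inf_{\widetilde\theta_n}\,\sup_{f\in\cF}\,e_n(\widetilde\theta_n,f),
\]
where the law of $\widetilde\theta_n$ is computed under $f$.

The upper bounds use the following estimator. Fix an even $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$, and a smooth taper $h:[0,1]\to[0,1]$ equal to $1$ on $[\frac18,\frac78]$. Let $h_t=h(t/n)$ for $1\le t\le n$ and $h_t=0$ otherwise. For large $n$, put
\begin{equation}\label{eq:est}
\widehat\theta_n=\sum_{|k|<n/2}\chi\Big(\frac kn\Big)\frac{\gamma_g(k)}{N_k}\sum_th_th_{t+k}X_tX_{t+k},
\qquad N_k=\sum_th_th_{t+k}.
\end{equation}
It applies a flat-top window, as in Politis and Romano \cite{PR}, to unbiased sample covariances. It does not depend on $f_0$, $s$ or $\rho$.

\begin{theorem}\label{thm:main}
Under the standing assumption, there are $0<c\le C<\infty$ such that, for all large $n$,
\[
c\,r_n\le R_n\le C\,r_n,\qquad r_n=b_n+n^{-1/2}+n^{-2s}.
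\]
The upper bound is attained by $\widehat\theta_n$ with $h\equiv1$.

Moreover, let $s=1$. For every sequence of estimators $\widetilde\theta_n$ and every positive sequence $\varepsilon_n\to0$, there is a single $f\in\cF$ such that
\[
\limsup_{n\to\infty}\frac{e_n(\widetilde\theta_n,f)}{\varepsilon_nr_n}=\infty .
\]
\end{theorem}

For $0<d<1/2$ the theorem gives
\[
R_n\asymp b_n\quad\text{if } s>\tfrac14-\tfrac d2,
\qquad\qquad
R_n\asymp n^{-2s}\quad\text{if } s<\tfrac14-\tfrac d2 .
\]
Thus the exponent in \eqref{eq:BBE} is the minimax exponent, however small the neighborhood. It remains attainable when the Lipschitz condition on $f$ is relaxed to H\"older smoothness above $\frac14-\frac d2$, and is lost below that value. For $d<0$ and $s\ge\frac14$ the optimal order is $n^{-1/2}$, even when $\int f_0^3g^3=0$.

The results of \cite{BBE,LP,NP,Tak} concern a given quadratic form or chaos variable. Theorem~\ref{thm:main} concerns all estimators, and it does not assert that $F_n$ attains \eqref{eq:BBE}. In fact, for $d>0$ and $s=1$, Proposition~\ref{prop:fluct} shows that $\widehat\theta_n$ centered at its expectation has error $o(b_n)$. Earlier lower bounds for all estimators of spectral functionals, due to Has'minskii and Ibragimov \cite{HI} and developed by Ginovyan (see \cite{GT}), identify the optimal asymptotic risk and not the rate of normal approximation.

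The use of the Neyman--Pearson lemma together with Edgeworth expansions is classical in higher-order efficiency theory; see Akahira and Takeuchi \cite{AT}, Taniguchi \cite{Tan91} and the recent convolution theorem \cite{HTH}. We borrow it to obtain the term $n^{-1/2}$. Here the density may have a pole or a zero, and no expansion is assumed for the estimator.

The condition $\beta\ne0$ cannot be omitted. For $g\equiv1$ the estimator \eqref{eq:est} is unbiased, and Proposition~\ref{prop:fluct}, whose proof does not use $\beta\ne0$, gives $R_n=o(b_n)$ when $d>0$ and $s=1$.

\section{Application to confidence bounds}\label{sec:conf}

A confidence bound need not rely on a normal approximation, so Theorem~\ref{thm:main} does not by itself limit its accuracy. We now show that the term $b_n$ does limit it, while for $d>0$ the term $n^{-2s}$ can be avoided. Let $\cG\supset\cF$ be the set of all measurable densities $f$ with $\frac12f_0\le f\le\frac32f_0$.

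\begin{theorem}\label{thm:conf}
Let the standing assumption hold and let $0<p<1$.
\begin{enumerate}[label=(\roman*)]
\item Let $U_n$ be any estimators such that $\liminf_n\PP_{f_0}\big(\sqrt n\,|U_n-\theta(f_0)|\le K\big)>0$ for some $K<\infty$. Then there is $c>0$ such that, for all large $n$,
\[
\sup_{f\in\cF}\big|\PP_f\big(\theta(f)\le U_n\big)-p\big|\ge c\,b_n .
\]
\item If $d>0$, there are estimators $U_n$, depending only on $g$ and $p$, such that $\sqrt n(U_n-\theta(f))$ is tight uniformly over $\cG$ and, for all large $n$,
\[
\sup_{f\in\cG}\big|\PP_f\big(\theta(f)\le U_n\big)-p\big|\le C\,b_n .
\]
\end{enumerate}
\end{theorem}

Some condition is needed in (i), since a coin toss between a very large and a very small constant has exact coverage. The proof uses results from Sections~\ref{sec:proofs} and~\ref{sec:tech}.

\begin{proof}
(i) Call the supremum $\epsilon_n$. Fix a smooth $u_0$ with $\int f_0gu_0=1$. For $|t|\le K+1$ let $\PP_t$ be the law under $f_t=f_0(1+tu_0/\sqrt n)$, so that $\sqrt n(\theta(f_t)-\theta(f_0))=t$. Let $\psi_n$ be the perturbation of Proposition~\ref{prop:invisible}, and let $\delta_n=\sqrt n\int\psi_ng$, which is positive and of order $b_n$. For large $n$, both $f_t$ and $f_t+\psi_n$ belong to $\cF$, and they give the sample the same law.

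Put $S=\sqrt n(U_n-\theta(f_0))$. The coverage probabilities under these two densities are $\PP_t(S\ge t)$ and $\PP_t(S\ge t+\delta_n)$. Hence
\[
\PP_t(t\le S<t+\delta_n)\le2\epsilon_n .
\]
Integrate over $t\in[-K-1,K]$ and write $\ell_t=\mathrm d\PP_t/\mathrm d\PP_0$. Once $\delta_n\le1$, Fubini's theorem gives
\begin{equation}\label{eq:average}
2(2K+1)\epsilon_n\ge\E_0\int_{-K-1}^K\mathbf 1_{\{S-\delta_n<t\le S\}}\,\ell_t\dd t
\ge\delta_n\,\E_0\Big[\mathbf 1_{\{|S|\le K\}}\inf_{|t|\le K+1}\ell_t\Big].
\end{equation}
By Lemma~\ref{lem:LR}, uniformly in $|t|\le K+1$,
\[
\log\ell_t=\frac t{2\sqrt n}\sum_{j=1}^n\nu_j(Y_j^2-1)+O\Big(\frac1n\sum_{j=1}^n(1+Y_j^2)\Big),
\]
where $|\nu_j|\le\|u_0\|_\infty$ and the $Y_j$ are independent standard normal under $\PP_0$. So $\sup_t|\log\ell_t|$ is tight. The last expectation in \eqref{eq:average} therefore stays bounded away from $0$, which proves (i).

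(ii) Use \eqref{eq:est} with a taper $h\in C_c^\infty(0,1)$, extended by zero, and let $V_n=n\Var(\widehat\theta_n)$. All bounds below are uniform over $\cG$. The point is to estimate $V_n$ itself, because without smoothness we have no rate of convergence of $V_n$ to its limit.

Since $0<d<1/2$, we can fix
\begin{equation}\label{eq:zeta}
\tfrac12-d<\zeta<\min\big(1-2d,\tfrac{1-d}2\big).
\end{equation}
In particular $\zeta<1/2$. With $v=f/f_0$ and $w=f_0g$, put
\begin{equation}\label{eq:ck}
c_k=8\pi^2\gamma_{w^2v}(k)\gamma_v(k).
\end{equation}
As $w^2v\in L^1$ and $v\in L^2$, we have $\sum_{|k|\le n}|c_k|\le C\sqrt n$. The function
\[
\Lambda(y)=\Big(\int_0^1h^2\Big)^{-2}\int_0^1h(z)^2h(z+y)^2\dd z
\]
is smooth and vanishes for $y\ge1$. Proposition~\ref{prop:fluct}(i) and a Riemann sum approximation give
\[
V_n=\sum_k\Lambda(|k|/n)\,c_k+O(n^{-\zeta}).
\]

Following Taniguchi \cite{Tan80}, we use squared periodograms. Let $S_m=2\pi\int_{|x|\ge1/m}g^2I_m^2$, computed from the first $m$ observations. By Lemma~\ref{lem:square}, $S_m$ is within $Cm^{-\zeta}$ of $\sum_k(1-|k|/m)_+^2c_k$ in $L^2(\PP_f)$. We recover the required weights by mixing over $m$. For $y\ge0$, Taylor's formula reads
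\[
\Lambda(y)=-\frac12\int_0^1(z-y)_+^2\Lambda'''(z)\dd z .
\]
Moreover, for $m=\lceil zn\rceil$ we have $z^2(1-|k|/m)_+^2=(z-|k|/n)_+^2+O(1/n)$, and both expressions vanish for $|k|\geq n$. By Minkowski's inequality, the statistic
\[
\widehat V_n=-\frac12\int_0^1z^2\Lambda'''(z)\,S_{\lceil zn\rceil}\dd z
\]
satisfies $\|\widehat V_n-V_n\|_{L^2(\PP_f)}\le Cn^{-\zeta}$.

The difference $\widehat V_n-V_n$ is a polynomial of degree four in Gaussian variables. Its $L^r$ norm is therefore at most $C_r$ times its $L^2$ norm for every $r<\infty$ \cite[Theorem~5.10]{Jan}. By \eqref{eq:zeta}, $n^{-\zeta}/b_n$ is bounded by a negative power of $n$. Markov's inequality with $r$ large thus gives $\PP_f(|\widehat V_n-V_n|>b_n)\le Cb_n$.

Let $z_p$ be the standard normal $p$-quantile and set
\[
U_n=\widehat\theta_n+z_p\sqrt{|\widehat V_n|/n}.
\]
By Propositions~\ref{prop:bias} and~\ref{prop:fluct}, $V_n\asymp1$ and the Kolmogorov distance from $\sqrt n(\widehat\theta_n-\theta(f))$ to $\cN(0,V_n)$ is $O(b_n)$. Outside an event of probability $O(b_n)$ we have $|\widehat V_n|^{1/2}=V_n^{1/2}+O(b_n)$. Both claims follow.
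\end{proof}

\begin{remark}
Bootstrap methods improve on the normal approximation for ratio statistics under short memory \cite{DJ} and in parametric long-memory models \cite{ALM}. By (i), when $d>0$ no root-$n$ one-sided bound for $\theta(f)$ has coverage error $O(n^{-1/2})$ uniformly over $\cF$. This is a quantitative impossibility result in the spirit of Bahadur and Savage \cite{BS}. Uniform coverage rates for a population mean were studied by Hall and Jing \cite{HJ}. We do not determine the optimal coverage error for $d\le0$ or for two-sided intervals.
\end{remark}

\section{Proof of the main result}\label{sec:proofs}

\subsection*{Proof strategy}
The lower bounds $b_n$ and $n^{-2s}$ come from perturbations that preserve the first $n$ covariances. The lower bound $n^{-1/2}$ holds because an estimator that is too close to normal would yield a test more powerful than the likelihood ratio test. For the upper bound we treat the bias and the fluctuation of $\widehat\theta_n$ separately.

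We write $A_n\la B_n$ if, for every $\eta>0$, one has $A_n\le C_\eta n^\eta B_n$, uniformly in the frequencies and densities involved. Put
\[
\br x=\max(|x|,1/n),\qquad H(x)=\frac1{1/n+|x|},\qquad M=M(x,y)=\max(\br x,\br y),
\]
\[
\Omega=\big\{(x,y):\ |x|\ge2/n,\ |x-y|\le|x|/2\big\}.
\]
Let $w=f_0g$, $\bar w=f_0\bar g\in\cR(d)$ and $w_n(x)=w(\br x)$. We have $|g|\le C\bar g$, and $g$ satisfies \eqref{eq:lip} with $\bar g$ on the right-hand side. The same holds for $w$ and $\bar w$.

Let $D_h(x)=\frac1{2\pi}\sum_th_te^{\ii tx}$ and let $P_h$ denote convolution with $D_h$. Then $P_h^2=P_{h^2}$, and summation by parts gives $|D_h|\le CH$, as in Dahlhaus \cite{Dah}. For $h\equiv1$ we drop the subscript. Thus $P$ is the orthogonal projection onto the span of $e^{\ii x},\dots,e^{\ii nx}$, and $\Phi_n=\frac{2\pi}n|D|^2$ is the Fej\'er kernel. We write $T_n(a)=(\gamma_a(t-t'))_{1\le t,t'\le n}$, so the covariance matrix of the sample is $2\pi T_n(f)$.

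Two elementary facts will be used repeatedly. If $u$ is locally Lipschitz away from $0$, separating the cases $y\ge x/2$ and $y<x/2$ gives
\begin{equation}\label{eq:norm}
\|u\|_{(1)}\le C\big(\|u\|_\infty+\|xu'\|_\infty\big).
\end{equation}
If $|m-m'|\le1$ and $\sigma,\sigma'$ lie in a compact subset of $(0,\infty)$, then
\begin{equation}\label{eq:normals}
\dist\big(\cN(m,\sigma^2),\cN(m',\sigma'^2)\big)\asymp|m-m'|+|\sigma^2-\sigma'^2| .
\end{equation}
Indeed, the Wasserstein distance is $\E|m-m'+(\sigma-\sigma')\xi|$ with $\xi$ standard normal. For the Kolmogorov lower bound, compare the distribution functions at $m\pm\sigma$.

\subsection{Perturbations that preserve the law of the sample}

\begin{proposition}\label{prop:invisible}
There are trigonometric polynomials $\psi_n$ and a constant $c_0>0$ such that $\psi_n/f_0$ is continuous and
\[
\gamma_{\psi_n}(k)=0\ \text{ for }|k|<n,\qquad
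\|\psi_n/f_0\|_{(1)}\le\rho/2,\qquad
\sqrt n\int\psi_ng\sim c_0\,b_n .
\]
Furthermore, $R_n\ge c(b_n+n^{-2s})$ for all large $n$.
\end{proposition}

\begin{proof}
Fix a nonnegative, nonzero $a\in C_c^\infty(2,3)$. For a constant $\varepsilon\ne0$ to be chosen, let
\[
\phi_n(x)=\frac1n\sum_ka(k/n)\cos kx,\qquad
\psi_n(x)=\varepsilon f_0(1/n)\,(1-\cos nx)\,\phi_n(x).
\]
The frequencies of $\psi_n$ lie in $n<|k|<4n$. Repeated summation by parts gives, for every $j$,
\[
|\phi_n(x)|+n^{-1}|\phi_n'(x)|\le C_j(1+n|x|)^{-j}.
\]
Write $t=n|x|$ and $u_n=\psi_n/f_0$. Lemma~\ref{lem:potter} and $|\alpha|<1$ give $f_0(1/n)/f_0(x)\le C\max(t,1/t)$, while \eqref{eq:lip} gives $|xf_0'|\le Cf_0$. Therefore
\[
|u_n(x)|+|xu_n'(x)|\le C|\varepsilon|\max(t,1/t)\,t^2(1+t)^{-3}.
\]
So $u_n$ tends to $0$ at the origin, and $\|u_n\|_{(1)}\le\rho/2$ by \eqref{eq:norm} if $|\varepsilon|$ is small.

Next, $\phi_n(t/n)\to\phi(t):=\int_2^3a(\xi)\cos(\xi t)\dd\xi$ and $g(t/n)/\bar g(1/n)\to|t|^{-\beta}$ for $t\ne0$. Lemma~\ref{lem:potter} and the decay of $\phi_n$ justify dominated convergence, so
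\[
\frac{\sqrt n}{b_n}\int\psi_ng\longrightarrow\varepsilon J,\qquad J=\int_{\mathbb R}(1-\cos t)\phi(t)|t|^{-\beta}\dd t .
\]
Away from the origin, the Fourier transform of the distribution $|t|^{-\beta}$, $|\beta|<1$, equals $2\Gamma(1-\beta)\sin(\pi\beta/2)|\xi|^{\beta-1}$. Hence
\[
J=\Gamma(1-\beta)\sin\frac{\pi\beta}2\int_2^3a(\xi)\Big(2\xi^{\beta-1}-(\xi+1)^{\beta-1}-(\xi-1)^{\beta-1}\Big)\dd\xi .
\]
This is nonzero because $\beta\ne0$ and $\xi^{\beta-1}$ is strictly convex. Giving $\varepsilon$ the sign of $J$ proves the first assertion.

If $f,\widetilde f\in\cF$ have the same covariances at lags $|k|<n$, every estimator has the same law under both. The triangle inequality then gives
\begin{equation}\label{eq:twopoint}
2R_n\ge\dist\Big(\cN\big(\sqrt n\,\theta(f),\sigma^2(f)\big),\ \cN\big(\sqrt n\,\theta(\widetilde f),\sigma^2(\widetilde f)\big)\Big).
\end{equation}
Applying this to $f_0$ and $f_0+\psi_n$, and using \eqref{eq:normals}, we get $R_n\ge cb_n$.

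Finally, let $\omega_n(x)=\varepsilon' n^{-s}(1-\cos x)\cos((n+1)x)$, whose frequencies satisfy $|k|\ge n$. The function $(1-\cos x)/f_0$ is continuous with finite norm by \eqref{eq:norm}, and $\|\cos((n+1)x)\|_{(s)}\le Cn^s$. So $f_0\pm\omega_n\in\cF$ for a small fixed $\varepsilon'>0$. By the Riemann--Lebesgue lemma,
\[
\sigma^2(f_0+\omega_n)+\sigma^2(f_0-\omega_n)-2\sigma^2(f_0)=8\pi\int\omega_n^2g^2\ge cn^{-2s}
\]
for large $n$. Now \eqref{eq:twopoint}, applied to $f_0$ and one of $f_0\pm\omega_n$, gives $R_n\ge cn^{-2s}$. (If the two means differ by more than $1$, the distance is bounded below by a constant.)
\end{proof}

\subsection{Skewness and the Neyman--Pearson lemma}

We will need to move the center of the class. Suppose that $u_0$ is continuous and $\|u_0\|_{(1)}<\rho$. Then $f_0(1+u_0)\in\cR(\alpha)$, and
\begin{equation}\label{eq:recenter}
f_0(1+u_0)(1+u)=f_0\big(1+u_0+(1+u_0)u\big).
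\end{equation}
Hence every $\|\cdot\|_{(s)}$-neighborhood of $u_0$ contains a class of the same type as $\cF$, centered at $f_0(1+u_0)$ and of smaller radius. The order of $b_n$ is unchanged.

\begin{proposition}\label{prop:skew}
If $d\le0$, then $R_n\ge cn^{-1/2}$ for all large $n$.
\end{proposition}

\begin{proof}
We may assume that $\int w^3\ne0$. Otherwise we recenter using a small smooth $u_0\ge0$ supported where $g>0$, which makes this integral positive. After multiplying $g$ by a positive constant, we may also assume that $\sigma^2(f_0)=1$. Put
\[
m_k=\frac1{2\pi}\int(2\pi w)^k,\qquad W=2\pi w_n,\qquad\tau=\frac2{\sqrt n},\qquad\kappa=4\tau m_3 .
\]
Then $m_2=1/2$ and $|\kappa|\asymp n^{-1/2}$. In this proof, $\doteq$ means equality up to $o(n^{-1/2})$. These remainders do not depend on the estimator.

Let $f_1=f_0(1+\tau W)$. Since $d\le0$, \eqref{eq:norm} gives $\|W\|_{(1)}\la1$, so $f_1\in\cF$ for large $n$. Direct expansion gives
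\begin{equation}\label{eq:f1}
\sqrt n\big(\theta(f_1)-\theta(f_0)\big)\doteq1,\qquad\sigma^2(f_1)\doteq1+\kappa .
\end{equation}
Let $\PP_0,\PP_1$ be the laws under $f_0,f_1$, and take $\nu_j,Y_j$ from Lemma~\ref{lem:LR} with $a=W$. We have $\max_j|\nu_j|\la1$, and Lemma~\ref{lem:trace} gives $n^{-1}\sum_j\nu_j^k\doteq m_k$ for $k=2,3$. It follows that
\[
\log\frac{\mathrm d\PP_1}{\mathrm d\PP_0}=Q-\frac12+o(1),\qquad
Q=\frac1{\sqrt n}\sum_j\frac{\nu_j}{1+\tau\nu_j}(Y_j^2-1),
\]
where the $o(1)$ term is deterministic.

Under $\PP_0$, the statistic $Q$ has mean $0$, variance $\frac2n\sum_j\nu_j^2(1+\tau\nu_j)^{-2}\doteq1-\kappa$ and third cumulant $\doteq\kappa$. Under $\PP_1$ it has the law of
\[
\frac1{\sqrt n}\sum_j\nu_j(\xi_j^2-1)+\frac2n\sum_j\frac{\nu_j^2}{1+\tau\nu_j},
\]
with $\xi_j$ independent standard normal. Its mean is then $\doteq1-\kappa/2$, its variance is $\doteq1$, and its third cumulant is $\doteq\kappa$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Lemma~\ref{lem:edge} gives, uniformly for $x\in[-1,2]$,
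\begin{align*}
\PP_0(Q\le x)&\doteq\Phi(x)+\kappa\varphi(x)\Big(\frac x2-\frac{x^2-1}6\Big),\\
\PP_1(Q\le x)&\doteq\Phi(x-1)+\kappa\varphi(x-1)\Big(\frac12-\frac{(x-1)^2-1}6\Big).
\end{align*}

Now take any estimator and put $S=\sqrt n(\widetilde\theta_n-\theta(f_0))$. For $i=0,1$, let $\Delta_i$ be the distribution function of $S$ under $\PP_i$ minus that of $\cN(\sqrt n(\theta(f_i)-\theta(f_0)),\sigma^2(f_i))$. Thus $e_n(\widetilde\theta_n,f_i)$ is the $L^1$ or $L^\infty$ norm of $\Delta_i$. By \eqref{eq:f1},
\begin{align*}
\PP_0(S\le x)&=\Phi(x)+\Delta_0(x),\\
\PP_1(S\le x)&\doteq\Phi(x-1)-\kappa\varphi(x-1)\frac{x-1}2+\Delta_1(x).
\end{align*}
Let $l_x=(1+o(1))\varphi(x-1)/\varphi(x)$ be the value of the likelihood ratio on $\{Q=x\}$. The event $\{Q\le x\}$ minimizes $\PP_1(\cdot)-l_x\PP_0(\cdot)$, so
\[
\PP_1(S\le x)-\PP_1(Q\le x)\ge l_x\big(\PP_0(S\le x)-\PP_0(Q\le x)\big).
\]
When we insert the four expansions, the mean and variance corrections cancel, and we are left with
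\[
\Delta_1(x)-l_x\Delta_0(x)\ge\frac\kappa6\,\varphi(x-1)(2x-1)+o(n^{-1/2}).
\]
Hence $|\Delta_0|+|\Delta_1|\ge cn^{-1/2}$ on all of $[1,2]$ if $\kappa>0$, and on all of $[-1,0]$ if $\kappa<0$. This proves the claim for both distances.
\end{proof}

\subsection{Bias control}

\begin{proposition}\label{prop:bias}
Let $h$ be any taper as in Section~\ref{sec:setup}. If $d>0$, then $\sqrt n\,|\E_f\widehat\theta_n-\theta(f)|\le Cb_n$ uniformly over $\cG$. If $d\le0$, then $\sqrt n\,|\E_f\widehat\theta_n-\theta(f)|\le C(b_n+n^{-1/2})$ uniformly over $\cF$.
\end{proposition}

\begin{proof}
Let $g^\sharp$ and $f^\flat$ have Fourier coefficients $\chi(k/n)\gamma_g(k)$ and $\chi(2k/n)\gamma_f(k)$. Then $\E_f\widehat\theta_n=\int fg^\sharp$. The functions $f^\flat$ and $g-g^\sharp$ have no frequency in common, so
\begin{equation}\label{eq:bias}
\theta(f)-\E_f\widehat\theta_n=\int f(g-g^\sharp)=\int(f-f^\flat)(g-g^\sharp).
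\end{equation}
By Lemma~\ref{lem:window}, $g^\sharp$ and $f^\flat$ are convolutions of $g$ and $f$ with kernels of integral $1$ bounded by $CH^2/n$. Lemmas~\ref{lem:potter} and~\ref{lem:kernel}(b) show that the region $|x|<1/n$ contributes to either integral in \eqref{eq:bias} at most
\[
C\int_{|x|<1/n}\big(f_0(x)+f_0(1/n)\big)\big(\bar g(x)+\bar g(1/n)\big)\dd x\le\frac{C\bar w(1/n)}n=\frac{Cb_n}{\sqrt n}.
\]

On $|x|\ge1/n$ we use Lemma~\ref{lem:kernel}(c). For $f\in\cG$, the first integrand in \eqref{eq:bias} is at most $C\bar w(x)(n|x|)^{-1}\log(2n|x|)$. If $d>0$, its integral is at most $C\bar w(1/n)/n$ by Lemma~\ref{lem:potter}. For $f\in\cF$, the second integrand is at most $C\bar w(x)(n|x|)^{-1-s/2}$. If $d=0$, its integral is again at most $C\bar w(1/n)/n$. If $d<0$, it is at most $Cn^{-1}\int\bar w(x)|x|^{-1}\dd x\le C/n$.
\end{proof}

\subsection{Variance and third moment control}

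\begin{proposition}\label{prop:fluct}
Let $G_n=\sqrt n(\widehat\theta_n-\E_f\widehat\theta_n)$ and $V_n=\Var(G_n)$, and let $c_k$ be given by \eqref{eq:ck}. The following hold uniformly over $f\in\cG$, for every $\eta>0$ and all large $n$.
\begin{enumerate}[label=(\roman*)]
\item $V_n\asymp1$ and $\big|V_n-nN_0^{-2}\sum_kc_k\sum_th_t^2h_{t+k}^2\big|\la n^{2d_+-1}$.
\item $\dist(G_n,\cN(0,V_n))\le Cn^{-1/2}+C_\eta n^{2d_+-1+\eta}$.
\item If $h\equiv1$ and $f\in\cF$, then $|V_n-\sigma^2(f)|\le C(n^{-2s}+n^{-1/2})+C_\eta n^{2d_+-1+\eta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g_n$ have Fourier coefficients $\chi(k/n)(N_0/N_k)\gamma_g(k)$, so that
\[
\widehat\theta_n=N_0^{-1}\sum_{t,t'}h_th_{t'}\gamma_{g_n}(t-t')X_tX_{t'} .
\]
Lemmas~\ref{lem:window} and~\ref{lem:kernel}(b),(c) give
\begin{equation}\label{eq:gn}
|g_n(z)|\la\br z^{-\beta},\qquad|g_n(z)-g(z)|\la n^{-1}|z|^{-\beta-1}\quad\text{for }|z|\ge1/n .
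\end{equation}
Diagonalizing the quadratic form shows that $G_n$ has the law of
\begin{equation}\label{eq:diag}
\frac{2\pi\sqrt n}{N_0}\sum_j\mu_j(\xi_j^2-1).
\end{equation}
Here the $\xi_j$ are independent standard normal, and the $\mu_j$ are the eigenvalues of the finite-rank self-adjoint operator $B$ with kernel
\[
\sqrt{f(x)f(y)}\,A(x,y),\qquad A(x,y)=\int D_h(x-z)g_n(z)D_h(z-y)\dd z .
\]
Write $f=f_0v$. Then $B=\sqrt v\,B_0\sqrt v$, where $B_0$ is the operator for $f_0$. As in \cite[Section~4]{BBE}, we split off a multiple of the Dirichlet kernel. We do so for $B_0$ only, so that no regularity of $v$ is needed:
\[
B_0(x,y)=w_n(x)D_{h^2}(x-y)+E(x,y).
\]
We claim that
\begin{equation}\label{eq:E}
\iint\Big(|E(x,y)|^2+|w_n(x)D_{h^2}(x-y)E(x,y)|\Big)\dd x\dd y\la n^{2d_+}.
\end{equation}

First let $(x,y)\in\Omega$. If $|z-x|\le|x|/2$, then \eqref{eq:lip} and \eqref{eq:gn} give $|g_n(z)-g(x)|H(x-z)\la|x|^{-\beta-1}$. For other $z$, this quantity is $\la(|x|^{-\beta}+\br z^{-\beta})/M(x,z)$ by Lemma~\ref{lem:kernel}(a). Since $\beta>-1$, in all cases
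\[
|g_n(z)-g(x)|\,H(x-z)\la|x|^{-\beta-1}\big(1+(|x|/\br z)^{\beta_+}\big).
\]
Integrating against $H(z-y)$ and using Lemma~\ref{lem:kernel}(d), we get
\[
|A(x,y)-g(x)D_{h^2}(x-y)|\la|x|^{-\beta-1}.
\]
Together with \eqref{eq:lip} for $f_0$, this gives $|E(x,y)|\la|x|^{-d-1}$. So $\Omega$ contributes $\la\int_{|x|\ge1/n}|x|^{-2d-1}\dd x\la n^{2d_+}$ to \eqref{eq:E}.

Outside $\Omega$, Lemma~\ref{lem:kernel}(a),(e) gives
\[
|B_0(x,y)|^2\la f_0(x)f_0(y)\frac{\br x^{-2\beta}+\br y^{-2\beta}}{M^2},\qquad
|w_n(x)D_{h^2}(x-y)|^2\la\frac{\br x^{-2d}}{M^2}.
\]
By Remark~\ref{rem:replace} and Lemma~\ref{lem:kernel}(a), both have integral $\la n^{2d_+}$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:E}.

(i) We have $V_n=8\pi^2nN_0^{-2}\iint v(x)v(y)|B_0(x,y)|^2\dd x\dd y$. By \eqref{eq:E}, up to an error $\la n^{2d_+-1}$ this equals
\begin{equation}\label{eq:Vmain}
\frac{8\pi^2n}{N_0^2}\iint w_n(x)^2v(x)v(y)|D_{h^2}(x-y)|^2\dd x\dd y .
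\end{equation}
Since $\int|D_{h^2}|^2\asymp n\asymp N_0$ and $\int|w_n^2-w^2|\la n^{2d-1}$, we may replace $w_n$ by $w$. The resulting expression is of order $1$, because $\frac12\le v\le\frac32$. Expanding $|D_{h^2}|^2$ in a Fourier series gives the sum in (i).

(ii) For a sum of independent centered variables with total variance $1$, both distances to $\cN(0,1)$ are at most an absolute constant times the sum of the third absolute moments \cite[Chapters~3 and~4]{CGS}. By \eqref{eq:diag}, it suffices to bound $n^{-3/2}\|B\|_{S_3}^3$, where $S_3$ denotes the Schatten norm of order three. We have
\[
\|B\|_{S_3}\le\tfrac32\big(\|w_nP\|_{S_3}+\|E\|_{\HS}\big).
\]
Jensen's inequality in an eigenbasis of $Pw_n^2P$ gives
\[
\|w_nP\|_{S_3}^3=\Tr\big[(Pw_n^2P)^{3/2}\big]\le\Tr(P|w_n|^3P)=\frac n{2\pi}\int|w_n|^3 .
\]
The last integral is bounded if $d<1/3$ and is $\la n^{3d-1}$ otherwise. With \eqref{eq:E}, we obtain $n^{-3/2}\|B\|_{S_3}^3\le Cn^{-1/2}+C_\eta n^{3d_+-3/2+\eta}$. This implies (ii), since $d<1/2$.

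(iii) Let $a=vw_n^2$. For $h\equiv1$, the expression \eqref{eq:Vmain} is $4\pi\iint a(x)v(y)\Phi_n(x-y)\dd x\dd y$. By symmetry it equals
\[
4\pi\int v^2w_n^2-2\pi\iint\big(a(x)-a(y)\big)\big(v(x)-v(y)\big)\Phi_n(x-y)\dd x\dd y .
\]
The first term differs from $\sigma^2(f)$ by $\la n^{2d-1}$. In the second, the complement of $\Omega$ contributes $\la n^{2d_+-1}$ by Lemma~\ref{lem:kernel}(a). Put $s'=\min(s,1/4)$. On $\Omega$, the product of the two increments is at most $C\bar w(x)^2(|x-y|/|x|)^{2s'}$. Since $\int|t|^{2s'}\Phi_n(t)\dd t\le Cn^{-2s'}$, this region contributes at most
\[
Cn^{-2s'}\int_{|x|\ge1/n}\bar w(x)^2|x|^{-2s'}\dd x .
\]
This is at most $Cn^{-2s'}$ if $2d+2s'<1$, and is $\la n^{2d-1}$ otherwise.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The lower bound follows from Propositions~\ref{prop:invisible} and~\ref{prop:skew}, since $n^{-1/2}=o(b_n)$ when $d>0$. The upper bound follows from Propositions~\ref{prop:bias} and~\ref{prop:fluct} and from \eqref{eq:normals}, since $n^{2d_+-1+\eta}=o(b_n+n^{-1/2})$ for small $\eta$.

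For the last assertion, identify $\cF$ with the complete metric space of continuous $u$ with $\|u\|_{(1)}\le\rho$. For fixed $n$, the law of the sample is continuous in $u$ in total variation, and $\theta$ and $\sigma^2$ are continuous. The two distribution functions defining $e_n$ are therefore pointwise continuous in $u$, once both are shifted by $\sqrt n\,\theta(f)$. Hence $e_n(\widetilde\theta_n,\cdot)$ is lower semicontinuous, by Fatou's lemma in the Wasserstein case. It follows that the sets
\[
\{f\in\cF:\ e_n(\widetilde\theta_n,f)\le K\varepsilon_nr_n\text{ for all }n\ge K\},\qquad K\in\mathbb N,
\]
are closed. They have empty interior, by \eqref{eq:recenter} and the lower bound just proved. By Baire's theorem they do not cover $\cF$.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

\begin{lemma}[Potter bounds]\label{lem:potter}
Let $q\in\cR(\gamma)$ and $\varepsilon>0$. For all $x,y\ne0$,
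\[
\frac{q(y)}{q(x)}\le C_\varepsilon\Big(\frac{|x|}{|y|}\Big)^{\gamma}\max\Big(\frac{|x|}{|y|},\frac{|y|}{|x|}\Big)^{\varepsilon}.
\]
Consequently $q(\br x)\la\br x^{-\gamma}$, and for $0<t\le\pi$,
\[
\int_{|y|\le t}q\le Ctq(t)\quad\text{if }\gamma<1,\qquad\quad
\int_{|y|\ge t}\frac{q(y)}{|y|^2}\dd y\le\frac{Cq(t)}t\quad\text{if }\gamma>-1 .
\]
\end{lemma}

\begin{proof}
Near $0$ the first bound is \cite[Theorem~1.5.6]{BGT}. It extends to all $x,y$ because $q$ is continuous and positive away from $0$. The other bounds follow by taking $\varepsilon$ small.
\end{proof}

\begin{remark}\label{rem:replace}
Let $\gamma<1$, and suppose that $q$ is integrated against a nonnegative function that varies by at most a constant factor over $|x|\le1/n$. In an upper bound we may then replace $q(x)$ by $Cq(\br x)$, and hence by $\br x^{-\gamma}$ in the sense of $\la$.
\end{remark}

\begin{lemma}[Weighted kernel bounds]\label{lem:kernel}
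Let $|\gamma|<1$ and $q\in\cR(\gamma)$.
\begin{enumerate}[label=(\alph*)]
\item Outside $\Omega$, $H(x-y)\le3/M$. For every real $r$,
\[
\iint\br x^{-r}\br y^{-\gamma}M^{-2}\dd x\dd y\la n^{(r+\gamma)_+}.
\]
\item $n^{-1}\int q(y)H(x-y)^2\dd y\le Cq(\br x)$.
\item Let $0<r\le1$. Suppose that $|a|\le q$ and that $|a(y)-a(x)|\le q(x)(|x-y|/|x|)^r$ for $|x-y|\le|x|/2$. Then, for $|x|\ge1/n$,
\[
\frac1n\int|a(y)-a(x)|H(x-y)^2\dd y\le Cq(x)\frac{\log(2n|x|)}{(n|x|)^r}.
\]
\item If $\gamma\ge0$, then $\int\br z^{-\gamma}H(z-y)\dd z\la\br y^{-\gamma}$.
\item $\int\br z^{-\gamma}H(x-z)H(z-y)\dd z\la(\br x^{-\gamma}+\br y^{-\gamma})H(x-y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|x|<2/n$, then $M\le|x-y|+2/n$. If $|x|\ge2/n$ and $|x-y|>|x|/2$, then $M\le3|x-y|$. This proves the first part of (a). Lemma~\ref{lem:potter} gives
\begin{equation}\label{eq:far}
\int q(y)M^{-2}\dd y\le Cq(\br x)/\br x ,
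\end{equation}
and likewise $\int\br y^{-\gamma}M^{-2}\dd y\le C\br x^{-\gamma-1}$. Integration in $x$ gives the second part.

In (b) and (c), the points $y$ with $(x,y)\notin\Omega$ contribute at most $Cq(\br x)/(n\br x)$, by \eqref{eq:far} applied to $q$ and to $1$. On $\Omega$ we use $q(y)\le Cq(x)$ and $\int H^2\le2n$ for (b). For (c) we use
\[
\frac1n\int_{|t|\le|x|/2}\Big(\frac{|t|}{|x|}\Big)^rH(t)^2\dd t=\frac2{(n|x|)^{r}}\int_0^{n|x|/2}\frac{t^r\dd t}{(1+t)^2}.
\]

For (d), the region $\br z\ge\br y/2$ is handled by $\int H\le C\log(2n)$. Elsewhere $|z|<|y|/2$, $\br y=|y|$ and $H(z-y)\le2/|y|$, which gives a contribution of at most $C|y|^{-\gamma}$.

For (e), the triangle inequality gives $H(x-z)H(z-y)\le H(x-y)\big(H(x-z)+H(z-y)\big)$. With (d), this settles the case $\gamma\ge0$. For $\gamma<0$ it settles the region $|z|\le2M$, where $\br z^{-\gamma}\le CM^{-\gamma}$. The remaining region contributes at most
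\[
C\int_{|z|>2M}|z|^{-\gamma-2}\dd z\le CM^{-\gamma-1}\le CM^{-\gamma}H(x-y).\qedhere
\]
\end{proof}

\begin{lemma}[Lag windows]\label{lem:window}
Let $a_k$ be one of $\chi(k/n)$, $\chi(2k/n)$ and $\chi(k/n)N_0/N_k$, taken to be $0$ for $|k|\ge n/2$. For large $n$, the kernel $K(x)=\frac1{2\pi}\sum_ka_ke^{\ii kx}$ has integral $1$ and satisfies $|K|\le CH^2/n$.
\end{lemma}

\begin{proof}
Let $\nabla$ denote the difference operator. It suffices to check that $a_0=1$, $\sum|a_k|\le Cn$ and $\sum|\nabla^2a_k|\le C/n$, and then to sum by parts twice. These properties are clear for the first two sequences. For the third, $N_k\ge n/5$ when $|k|\le n/2+2$ and $n$ is large. Also $|\nabla N_k|\le\sum_t|\nabla h_t|\le C$ and $\sum_k|\nabla^2N_k|\le(\sum_t|\nabla h_t|)^2\le C$. On the relevant range, therefore, $N_0/N_k$ is bounded, $|\nabla(N_0/N_k)|\le C/n$ and $\sum_k|\nabla^2(N_0/N_k)|\le C/n$. The product rule finishes the proof.
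\end{proof}

\begin{lemma}[Likelihood ratio]\label{lem:LR}
Let $a$ be bounded, and let $\nu_1,\dots,\nu_n$ be the eigenvalues of $T_n(f_0)^{-1/2}T_n(f_0a)T_n(f_0)^{-1/2}$. Then $|\nu_j|\le\|a\|_\infty$. There are linear coordinates $Y_1,\dots,Y_n$ of the sample that are independent with laws $\cN(0,1+\tau\nu_j)$ under $f_0(1+\tau a)$, whenever $|\tau|\|a\|_\infty<1$. The log-likelihood ratio of this density against $f_0$ is
\[
\frac12\sum_j\Big(\frac{\tau\nu_j}{1+\tau\nu_j}Y_j^2-\log(1+\tau\nu_j)\Big).
\]
\end{lemma}

\begin{proof}
We have $\pm T_n(f_0a)\le\|a\|_\infty T_n(f_0)$, and $T_n(f_0)$ is positive definite. Diagonalize the two quadratic forms simultaneously.
\end{proof}

\begin{lemma}[Traces]\label{lem:trace}
Let $d\le0$, and let $\nu_j$ be the eigenvalues in Lemma~\ref{lem:LR} for $a=W=2\pi w_n$. Then, for $k=2,3$,
\[
\Big|\sum_j\nu_j^k-\frac n{2\pi}\int(2\pi w)^k\Big|\la1 .
\]
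\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $\sqrt{f_0}\,e^{\ii tx}$, $1\le t\le n$. Write $\Pi^\perp=1-\Pi$ and $P^\perp=1-P$. The $\nu_j$ are the eigenvalues of $\mathsf A=\Pi W\Pi$ on the range of $\Pi$.

We first compare $\Pi$ with $P$. Since $f_0$ and $1/f_0$ are integrable, the kernel $\sqrt{f_0(x)/f_0(y)}\,D(x-y)$ defines a bounded operator $Z$, and $\Pi^\perp Z=0$. The two projections have rank $n$, so
\[
\|\Pi-P\|_{\HS}^2=2\|\Pi^\perp P\|_{\HS}^2\le2\|P-Z\|_{\HS}^2\le C\iint\Big(1+\frac{f_0(x)}{f_0(y)}\Big)\frac{\dd x\dd y}{M^2}\la1 .
\]
The second inequality uses \eqref{eq:lip} on $\Omega$ and $H\le3/M$ elsewhere. The last uses Remark~\ref{rem:replace}, for $f_0$ and $1/f_0$, and Lemma~\ref{lem:kernel}(a). In the same way $|W^k(x)-W^k(y)||D(x-y)|\la1/M$ for $k\le3$, whence
\[
\|P^\perp W^kP\|_{\HS}\le\|W^kP-PW^k\|_{\HS}\la1 .
\]

Relative to $P$, the diagonal blocks of $\Pi-P$ are $-P\Pi^\perp P$ and $P^\perp\Pi P^\perp$. Each has trace norm $\frac12\|\Pi-P\|_{\HS}^2$. Therefore
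\[
\big|\Tr\big((\Pi-P)W^k\big)\big|\le\|W\|_\infty^k\|\Pi-P\|_{\HS}^2+2\|\Pi-P\|_{\HS}\|P^\perp W^kP\|_{\HS}\la1 .
\]
Moreover, $\Tr(PW^k)=\frac n{2\pi}\int W^k$ differs from $\frac n{2\pi}\int(2\pi w)^k$ by $\la1$.

Finally, $\mathsf B=\Pi^\perp W\Pi$ satisfies $\|\mathsf B\|_{\HS}\le\|P^\perp WP\|_{\HS}+2\|W\|_\infty\|\Pi-P\|_{\HS}\la1$, and
\[
\Pi W^2\Pi=\mathsf A^2+\mathsf B^*\mathsf B,\qquad
\Pi W^3\Pi=\mathsf A^3+\mathsf A\mathsf B^*\mathsf B+\mathsf B^*\mathsf B\mathsf A+\mathsf B^*W\mathsf B .
\]
Hence $|\Tr(\Pi W^k)-\Tr\mathsf A^k|\la1$.
\end{proof}

\begin{lemma}[Edgeworth expansion]\label{lem:edge}
Let $G=\sum_ja_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal, $2\sum_ja_j^2=1$ and $a_*=\max_j|a_j|\le1/5$. With $\kappa_3=8\sum_ja_j^3$,
\[
\sup_x\Big|\PP(G\le x)-\Phi(x)+\frac{\kappa_3}6(x^2-1)\varphi(x)\Big|\le Ca_*^2 .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the characteristic function of $G$. Taylor's formula gives $\log\Psi(t)=-t^2/2+\kappa_3(\ii t)^3/6+O(a_*^2t^4)$, and $|\kappa_3|\le4a_*$. So, for $|t|\le a_*^{-1/3}$,
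\[
\big|\Psi(t)-e^{-t^2/2}\big(1+\kappa_3(\ii t)^3/6\big)\big|\le Ca_*^2(t^4+t^6)e^{-t^2/2}.
\]
For all $t$, concavity of the logarithm gives
\[
|\Psi(t)|=\prod_j(1+4a_j^2t^2)^{-1/4}\le(1+4a_*^2t^2)^{-1/(8a_*^2)}\le(1+t^2/6)^{-3}.
\]
The difference above is therefore at most $Ct^{-6}$ for $|t|>a_*^{-1/3}$. Its integral against $\mathrm dt/|t|$ over $\mathbb R$ is at most $Ca_*^2$, and Fourier inversion gives the claim.
\end{proof}

\begin{lemma}[Squared periodogram]\label{lem:square}
Let $d>0$, and let $\zeta$ and $c_k$ be as in \eqref{eq:zeta} and \eqref{eq:ck}. Uniformly over $f\in\cG$ and $n\ge1$, the statistic $S_n=2\pi\int_{|x|\ge1/n}g^2I_n^2$ satisfies
\[
\Big\|S_n-\sum_k(1-|k|/n)_+^2c_k\Big\|_{L^2(\PP_f)}\le Cn^{-\zeta}.
\]
\end{lemma}

\begin{proof}
Let
\[
\Sigma(x,y)=\E\big[d_n(x)\overline{d_n(y)}\big]=\frac{2\pi}n\int D(x-z)f(z)D(z-y)\dd z .
\]
Then $\Sigma(x,x)=(f*\Phi_n)(x)$. For $|x|,|y|\ge1/n$, Remark~\ref{rem:replace} and Lemma~\ref{lem:kernel}(e) give
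\begin{equation}\label{eq:Sigma}
|\Sigma(x,y)|\la n^{-1}\big(|x|^{-\alpha}+|y|^{-\alpha}\big)H(x-y).
\end{equation}

We begin with the mean. Wick's formula gives $\E[I_n(x)^2]=2\Sigma(x,x)^2+|\Sigma(x,-x)|^2$. The second term contributes $\la n^{2d-2}\int H(2x)^2\dd x\le2n^{2d-1}$ to $\E S_n$. On the other hand, Parseval's identity gives
\[
\sum_k(1-|k|/n)_+^2c_k=4\pi\int\big((w^2v)*\Phi_n\big)\,(v*\Phi_n).
\]
Since $\bar w^2\in\cR(2d)$ and $0<2d<1$, the region $|x|<1/n$ contributes $\la n^{2d-1}$ to this integral, by Lemma~\ref{lem:kernel}(b). For $|x|\ge1/n$, apply Lemma~\ref{lem:kernel}(c) with $r=1$ to $f_0$ and to $w^2$. As $v$ is bounded, each of
\[
g^2(f*\Phi_n)^2\qquad\text{and}\qquad\big((w^2v)*\Phi_n\big)(v*\Phi_n)
\]
differs from $w^2(v*\Phi_n)^2$ by $\la n^{-1}|x|^{-2d-1}$. After integration, $\E S_n$ differs from the stated sum by $\la n^{2d-1}$.

We turn to the variance. Each pairing in Wick's formula for $\operatorname{Cov}(I_n(x)^2,I_n(y)^2)$ has two or four pairs linking $x$ to $y$. By the Cauchy--Schwarz inequality, the absolute value of this covariance is at most
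\[
C\,\Sigma(x,x)\Sigma(y,y)\big(|\Sigma(x,y)|^2+|\Sigma(x,-y)|^2\big).
\]
Using \eqref{eq:Sigma} and symmetry, we obtain
\[
\Var(S_n)\la n^{-2}\iint_{|x|,|y|\ge1/n}|x|^{-3\alpha-2\beta}|y|^{-\alpha-2\beta}H(x-y)^2\dd x\dd y .
\]
Now $|y|^{-\alpha-2\beta}\le n^d|y|^{-\beta}$, so Lemma~\ref{lem:kernel}(b) gives
\[
\Var(S_n)\la n^{d-1}\int_{|x|\ge1/n}|x|^{-3d}\dd x\la n^{d-1}+n^{4d-2}.
\]
The lemma follows from the choice of $\zeta$.
\end{proof}

\end{document}
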